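# Local Feasibility of Randomized Proximal Dual Consensus ADMM over Arbitrarily Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang's randomized proximal dual consensus ADMM (PDC-ADMM) treats each agent's polyhedral constraints softly, so its iterates may violate them. In Chang's experiments, link failures slow the convergence of the objective but barely affect this violation. The available bounds, in contrast, blow up as links become unreliable. We ask whether local feasibility has a convergence rate that is independent of the link reliabilities, and we determine the optimal such rate. If all links are equally reliable, the mean squared violation over $M$ iterations is $O(1/M)$, however rarely the links work. If the reliabilities take $J$ distinct values, the worst-case rate is exactly of order $M^{-2^{1-J}}$, so each additional value halves the exponent. For arbitrary reliabilities it is exactly of order $1/\log M$. The upper bounds hold for general convex problems and connected graphs. The lower bounds are attained by linear programs on star graphs.

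## I. Introduction

Consider $N$ agents that cooperate over a graph to solve

$$
{\sf (P)}\qquad \min\ \sum_{i} f_i(x_i)\quad \text{s.t.}\quad \sum_{i}E_ix_i=\mathbf q,\qquad C_ix_i\preceq d_i,\quad x_i\in\mathcal S_i\ \ \forall i .
$$

Dual consensus ADMM [2] enforces $C_ix_i\preceq d_i$ in every subproblem. PDC-ADMM [1] replaces this constraint by a penalty and a private multiplier. The subproblems become cheaper, but local feasibility is now something the iteration has to achieve. Example 2 of [1] reports that the feasibility curves hardly change when links fail half of the time. No explanation is given there, and the constants in [1, Theorem 2] are weighted by the inverse probabilities that links are active.

Such weights are standard. They underlie the analyses of asynchronous ADMM [3], [4] and of randomized block-coordinate fixed-point iterations [5]. Later linear rates for lossy networks require more regularity, and depend on the loss statistics [6] or on a bound for the outage length [7]. For optimality, some dependence is unavoidable, since agents cannot solve (P) without communicating. For local feasibility the situation is less clear. An isolated agent runs the method of multipliers on its own constraints, but every message it receives moves its target.

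In this paper we ask: *how fast do the iterates become locally feasible when nothing is assumed about how often the links work?* The best bound we can extract from earlier analyses is proportional to $1/(\beta_{\min}M)$, where $\beta_{\min}$ is the smallest link activation probability. It gives no uniform rate. Our contributions are as follows.

- We show that $1/\beta_{\min}$ can be replaced by the ratio between the best and worst link probabilities. In the setting of [1, Example 2], the failure probability disappears from the bound.
- We prove the uniform rate $O(M^{-2^{1-J}})$ for $J$ distinct link probabilities, and $O(1/\log M)$ for arbitrary ones.
- We prove that all these rates are optimal. In particular, repairing some links can increase the violation by an arbitrarily large factor.

Section II describes the algorithm and the model. Sections III and IV state the upper bounds, Section V gives the worst-case examples, and Section VI concludes. The proofs are in the appendices.

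**Notations:** $(\cdot)_+$ is the componentwise positive part, and $\mathcal N_i$ is the set of neighbors of agent $i$. We write $\|\cdot\|_2$ for the Euclidean norm and $\|w\|_Q^2=\langle w,Qw\rangle$.

## II. Algorithm, Network Model and Assumptions

### A. Network Model and Assumptions

**Assumption 1.** The graph is connected. The $f_i$ are proper closed convex functions, and the $\mathcal S_i$ are closed convex sets. Problem (P) has a primal-dual solution with no duality gap, and the agents' subproblems have solutions.

Let $\Omega^k$ and $\Psi^k$ be the sets of active agents and active links at iteration $k$.

**Assumption 2.** The pairs $(\Omega^k,\Psi^k)$ are i.i.d. over $k$, and an active link has active endpoints. Each agent is active with probability $\alpha$, and link $e$ is active with probability $\beta_e\in(0,\alpha]$.

Independence within an iteration is not required. In [1, Example 2], all links have $\beta_e=\alpha^2(1-p_{\rm fail})$, where $p_{\rm fail}$ is the failure probability.

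### B. Randomized PDC-ADMM

We use the dual form of the method, derived in [1, Section III and Appendix B]. Fix $c,\tau_i>0$ and let

$$
\phi_i(y,z)=\sup_{x\in\mathcal S_i,\ r\succeq0}\big\{-f_i(x)-y^T(E_ix-\mathbf q/N)-z^T(C_ix+r-d_i)\big\}.
$$

The state $w$ has a block $z_i$ for each agent and a block $(t_{ij},s_{ij})$ for each link, with $t_{ji}=t_{ij}$ and $s_{ji}=-s_{ij}$. Here $cs_{ij}$ is the multiplier $u_{ij}$ of [1]. The *full update* $\tilde w$ of $w$ is

$$
(\tilde y_i,\tilde z_i)=\arg\min_{y,z}\Big\{\phi_i(y,z)+c\sum_{j\in\mathcal N_i}\|y-t_{ij}+s_{ij}\|_2^2+\frac{\tau_i}{2}\|z-z_i\|_2^2\Big\},\tag{1}
$$

$$
\tilde t_{ij}=\tfrac12(\tilde y_i+\tilde y_j),\qquad \tilde s_{ij}=s_{ij}+\tfrac12(\tilde y_i-\tilde y_j).\tag{2}
$$

Agent $i$ computes (1) through a primal subproblem. Its solution $(\tilde x_i,\tilde r_i)$ satisfies

$$
C_i\tilde x_i+\tilde r_i-d_i=\tau_i(\tilde z_i-z_i),\qquad \tilde r_i\succeq0,\qquad \tilde z_i^T\tilde r_i=0.\tag{3}
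$$

Randomized PDC-ADMM [1, Algorithm 3] obtains $w^k$ from $w^{k-1}$ by replacing the active blocks with their full updates. Active agents set $x_i^k=\tilde x_i$, and the others keep $x_i^{k-1}$.

We equip states with the Hilbert norm

$$
\|w\|^2=\sum_i\tau_i\|z_i\|_2^2+4c\sum_{e}\big(\|t_e\|_2^2+\|s_e\|_2^2\big),
$$

counting each link once. A primal-dual solution gives a fixed point of the full update: take $z_i=z_i^\star$ and $t_e=y^\star$, and use connectivity to solve $2c\sum_js_{ij}=E_ix_i^\star-\mathbf q/N$. Let $\rho$ be the distance from $w^0$ to the set of fixed points. It does not depend on $\alpha$ or on the $\beta_e$.

We study the mean squared violation of the iterates,

$$
{\sf Viol}(M)=\frac1M\sum_{k=1}^M\sum_i\frac1{\tau_i}\,\mathbb E\big\|(C_ix_i^k-d_i)_+\big\|_2^2 ,
$$

where an agent contributes nothing before its first update. The standard Lyapunov argument, recalled in (A.4), gives

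$$
{\sf Viol}(M)\le\frac{\rho^2}{\beta_{\min}M}.\tag{4}
$$

## III. Links of Comparable Reliability

**Theorem 1.** *Under Assumptions 1 and 2, for every $M\ge1$,*

$$
{\sf Viol}(M)\le\Big(1+\frac{2\beta_{\max}}{\beta_{\min}}\Big)\frac{\rho^2}{\alpha M}.
$$

*In particular, ${\sf Viol}(M)\le3\rho^2/(\alpha M)$ when all links are equally reliable.*

Appendix A contains the proof. The theorem gives a theoretical counterpart to the observation in [1]. The failure probability does not enter, and agent outages only replace $M$ by the expected number $\alpha M$ of local updates.

**Remark 1.** The proof combines the usual weighted distance with a second, unweighted potential. The latter is a form of the Douglas–Rachford envelope [8]. Its descent inequality parallels the augmented Lagrangian argument for nonconvex ADMM [9]. What matters here is that the inequality holds on every sample path, whichever blocks are active.

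## IV. Links of Arbitrary Reliability

Theorem 1 gives nothing when the ratio $\beta_{\max}/\beta_{\min}$ is comparable to $M$. The next result needs no bound on this ratio.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\alpha M\ge1$.*

*(a) If the $\beta_e$ take at most $J$ distinct values, then*

$$
{\sf Viol}(M)\le K_J\,\rho^2\,(\alpha M)^{-2^{1-J}},
$$

*where $K_J$ depends only on $J$.*

*(b) For arbitrary $\beta_e$, there is an absolute constant $K$ such that*

$$
{\sf Viol}(M)\le\frac{K\rho^2}{\log(2\alpha M)}.
$$

The proof is in Appendix B. Comparing a random coordinate iteration with its mean iteration is an idea used in [10]. We average only the frequently updated blocks, treat the others as an external input, and repeat the comparison across time scales.

**Remark 2.** Part (b) uses only that the full update is firmly nonexpansive and has a fixed point. For any randomized block-coordinate iteration of such a map, the blocks with activation probability at least $\alpha$ therefore have time-averaged squared residual $O(\rho^2/\log(2\alpha M))$, whatever the other probabilities are.

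## V. Worst-Case Examples

**Theorem 3.** *There are absolute constants $K_0,\kappa_0>0$ with the following property. Let $J\ge2$ and $\log M\ge K_0(3/2)^J$. Then there is a linear program (P) on a star graph, with $\alpha=1$, independent links and $J$ distinct link probabilities, for which $\rho>0$ and*

$$
{\sf Viol}(M)\ge\kappa_0\,2^{-J}\rho^2\,M^{-2^{1-J}} .
$$

*The graph depends only on $J$, and the algorithm is initialized as in [1].*

The proof is in Appendix C. Let $\mathcal W_J(M)$ be the supremum of ${\sf Viol}(M)/\rho^2$ over all instances and algorithm parameters with $\alpha=1$ and at most $J$ distinct link probabilities. Let $\mathcal W_\infty=\sup_J\mathcal W_J$.

**Corollary 1.** *As $M\to\infty$,*

$$
\mathcal W_J(M)=\Theta\big(M^{-2^{1-J}}\big)\ \text{ for each fixed }J,\qquad \mathcal W_\infty(M)=\Theta(1/\log M).
$$

Indeed, for $J=1$ any instance with an infeasible first iterate gives the lower bound. For $\mathcal W_\infty$, apply Theorem 3 with $J=\lceil\log_2\log M\rceil$, which is admissible for large $M$.

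**Example 1.** The instance for $J=2$ has perfect links and links with $\beta_e$ of order $M^{-1/2}$. Its violation is of order $\rho^2/\sqrt M$. If the perfect links are degraded to the quality of the others, Theorem 1 bounds the violation by $3\rho^2/M$. Thus repairing links can increase the violation by a factor of order $\sqrt M$.

**Remark 3.** Informally, the construction works as follows. A unit error on a link of probability $p$ stores Lyapunov energy $1/p$, which it can release as oscillations of frequency about $p$. Links of probability $q\gg p$ absorb these oscillations in about $q/p^2$ iterations. This fits within the horizon if $Mq\lesssim(Mp)^2$. Half of the absorbed energy returns as sampling noise on the faster links, and the process repeats. Each class of links thus squares $Mp$ at the price of a factor two, and about $\log_2\log M$ classes lead from $p\approx1/M$ to $p=1$.

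**Remark 4.** These rates concern the iterates, whose violation is what [1] plots. Running averages behave better. For $\alpha=1$, (3) and (A.5) bound their mean squared violation by $2\rho^2/M$ for all link probabilities.

## VI. Conclusions

Randomized PDC-ADMM approaches local feasibility at a rate that needs no lower bound on link reliability. The optimal rate is governed by the number of different reliabilities, and runs through $M^{-1},M^{-1/2},M^{-1/4},\dots$ down to $1/\log M$.

These are worst-case, time-averaged statements. The link probabilities and the dimension of the examples depend on $M$, and every fixed instance eventually follows (4). We have not determined the corresponding rates for the last iterate or in fixed dimension.

## Appendix A: Proof of Theorem 1

### A. Basic estimates

Let $R(w)=\tilde w-w$. For any $(\tilde y,\tilde z)$, substituting (2) gives

$$
\langle\tilde w-w,\tilde w\rangle=\sum_i\Big[\tau_i(\tilde z_i-z_i)^T\tilde z_i+2c\sum_{j\in\mathcal N_i}(\tilde y_i-t_{ij}+s_{ij})^T\tilde y_i\Big].\tag{A.1}
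$$

Apply this identity to the difference of two full updates. By the optimality condition of (1) and monotonicity of $\partial\phi_i$, the right side is nonpositive. Hence

$$
\langle R(w)-R(w'),w-w'\rangle\le-\|R(w)-R(w')\|^2.\tag{A.2}
$$

Let $w^\star$ be a fixed point nearest to $w^0$. At $w^\star$ all the $\tilde y_i$ equal a common $y^\star$, and $(-2c\sum_js_{ij}^\star,0)\in\partial\phi_i(y^\star,z_i^\star)$. Translate the variables and subtract the corresponding affine minorant from each $\phi_i$. This preserves (1) and (2). We may therefore assume that $w^\star=0$, $\|w^0\|=\rho$ and $\phi_i\ge0=\phi_i(0,0)$.

Let $p_b$ be the activation probability of block $b$, and let $P$ multiply block $b$ by $p_b$. Subscripts denote orthogonal restrictions of a state. Put

$$
R^k=R(w^k),\qquad D_b=\sum_{k=0}^{M-1}\mathbb E\|R_b^k\|^2,\qquad D_z=\sum_iD_{z_i}.
$$

By (3), $\tau_i^{-1}\|(C_i\tilde x_i-d_i)_+\|_2^2\le\|R_{z_i}\|^2$. A full update is adopted with probability $\alpha$, and is then kept for $1/\alpha$ iterations on average. Thus

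$$
M\,{\sf Viol}(M)\le D_z.\tag{A.3}
$$

For any fixed $u$, conditioning on the past gives

$$
\mathbb E_k\|w^{k+1}-u\|_{P^{-1}}^2=\|w^k-u\|_{P^{-1}}^2+2\langle R^k,w^k-u\rangle+\|R^k\|^2 .
$$

Taking $u=0$ and using (A.2),

$$
\mathbb E\|w^M\|_{P^{-1}}^2+\sum_bD_b\le\rho^2/\beta_{\min}.\tag{A.4}
$$

For $u=w^0$, the increment is at most $-\|R^k\|^2+2\rho\|R^k\|\le2\rho^2-\frac12\|R^k\|^2$. Hence

$$
\mathbb E\|w^M-w^0\|_{P^{-1}}^2+\tfrac12\sum_bD_b\le2M\rho^2.\tag{A.5}
$$

### B. The unweighted potential

Let $\Phi(w)$ be the sum of the optimal values in (1). Equivalently,

$$
\Phi(w)=\min_{y,z'}\Big\{\sum_i\phi_i(y_i,z_i')+\tfrac12\Big\|w-\Big(z',\tfrac{y_i+y_j}{2},-\tfrac{y_i-y_j}{2}\Big)\Big\|^2\Big\}.
$$

Then $0\le\Phi(w)\le\frac12\|w\|^2$. Using the minimizer for $w$ as a candidate for $w+\Delta$ gives

$$
\Phi(w+\Delta)\le\Phi(w)+\langle-R_z-R_t+w_s+R_s,\ \Delta\rangle+\tfrac12\|\Delta\|^2.\tag{A.6}
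$$

Define $\mathcal L(w)=\Phi(w)-\frac12\|w_s\|^2$. The step $\Delta^k=w^{k+1}-w^k$ is the restriction of $R^k$ to the active blocks, so (A.6) yields

$$
\mathcal L(w^{k+1})\le\mathcal L(w^k)-\tfrac12\|\Delta_z^k\|^2-\tfrac12\|\Delta_t^k\|^2+\|\Delta_s^k\|^2 .
$$

Summing and taking expectations, for every $M'\ge M$,

$$
\alpha D_z\le\rho^2-2\,\mathbb E\mathcal L(w^{M'})+2\sum_{k<M'}\mathbb E\|R_s^k\|_P^2.\tag{A.7}
$$

Take $M'=M$. We have $-2\mathcal L(w)\le\|w_s\|^2\le\beta_{\max}\|w\|_{P^{-1}}^2$ and $\|R_s\|_P^2\le\beta_{\max}\|R\|^2$. By (A.4), it follows that $\alpha D_z\le(1+2\beta_{\max}/\beta_{\min})\rho^2$. Now use (A.3). ∎

## Appendix B: Proof of Theorem 2

Assume $\rho>0$, since otherwise the state never moves. Put $m_b=Mp_b$ and

$$
g(m)^2=\frac1{M\rho^2}\sum_{b:\,m_b\ge m}(2-p_b)D_b,\qquad Q(m)=\frac1{\rho^2}\sum_{b:\,m_b<m}p_bD_b .
$$

The function $g$ is nonincreasing. By (A.5), $g(m)^2\le8$ and $Q(m)\le4m$.

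### A. Comparing two time scales

**Lemma 1.** *Let $0<m\le m'$, and suppose that $4m_b^2\le m'$ whenever $m_b<m$. Then*

$$
g(m')\le\frac{g(m)}{\sqrt2}+\frac{10\sqrt{1+Q(m)}}{(m')^{1/4}} .
$$

*Proof.* We may assume $m'\le M$, since otherwise $g(m')=0$. Let

$$
S=\{b:m_b<m\},\qquad F=\{b:m_b\ge m\},\qquad F'=\{b:m_b\ge m'\}.
$$

Set $H=\lceil M/\sqrt{m'}\rceil\le2M/\sqrt{m'}$, so that $Hp_b\le1$ on $S$. Define an auxiliary process by

$$
v_S^k=w_S^{\min(k,M)},\qquad v_F^0=w_F^0,\qquad v_F^{k+1}=v_F^k+P\hat R_F^k,\qquad\hat R^k=R(v^k).
$$

*Step 1: removing the noise on $F$.* For $k\le M$, the difference $w^k-v^k$ is supported on $F$. For $k<M$, the conditional expected increment of $\|w^k-v^k\|_{P^{-1}}^2$ equals

$$
2\langle R^k-\hat R^k,w^k-v^k\rangle+\|R_F^k-\hat R_F^k\|_P^2+\|R_F^k\|_{I-P}^2 .
$$

Use (A.2), sum over $k$, and note that $1-p\le(2-p)/2$. This gives

$$
\sum_{k<M}\mathbb E\|R_F^k-\hat R_F^k\|_{2I-P}^2\le\tfrac12M\rho^2g(m)^2.\tag{B.1}
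$$

*Step 2: the blocks in $S$ move little.* Let $1\le h\le H$. Split the increments of $w_b$ into the drift $p_bR_b^l$ and a martingale difference. For $k<M$,

$$
\mathbb E\|v_S^{k+h}-v_S^k\|^2\le2\sum_l\sum_{b\in S}(Hp_b^2+p_b)\,\mathbb E\|R_b^l\|^2\le4\sum_l\mathbb E\|R_S^l\|_P^2,
$$

where $k\le l<\min(k+h,M)$. Consequently,

$$
\mathbb E\|v_S^h-v_S^0\|^2\le4\rho^2Q(m),\qquad\sum_{k<M}\mathbb E\|v_S^{k+h}-v_S^k\|^2\le4H\rho^2Q(m).\tag{B.2}
$$

*Step 3: regularity of $v$.* Let $\delta$ be the difference of two states, and let $\epsilon$ be the difference of their residuals. Completing the square on $S$ in (A.2) gives

$$
2\langle\epsilon_F,\delta_F\rangle\le-2\|\epsilon_F\|^2+\tfrac12\|\delta_S\|^2.\tag{B.3}
$$

First apply (B.3) to $v^k$ and $0$. The increment of $\|v_F^k-v_F^0\|_{P^{-1}}^2$ is then at most

$$
-\|\hat R_F^k\|^2+2\|\hat R_F^k\|\,\|v_F^0\|+\tfrac12\|v_S^k\|^2\le\rho^2+\|v_S^k-v_S^0\|^2 .
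$$

Hence $\mathbb E\|v_F^h-v_F^0\|_{P^{-1}}^2\le H\rho^2(1+4Q(m))$ for $h\le H$.

Next apply (B.3) to $v^{k+h}$ and $v^k$. The increment of $\|v_F^{k+h}-v_F^k\|_{P^{-1}}^2$ is at most

$$
-\|\hat R_F^{k+h}-\hat R_F^k\|^2+\tfrac12\|v_S^{k+h}-v_S^k\|^2 .
$$

With (B.2), we obtain for all $h\le H$ and $l\le M$

$$
\mathbb E\|v_F^{l+h}-v_F^l\|_{P^{-1}}^2+\sum_{k<l}\mathbb E\|\hat R_F^{k+h}-\hat R_F^k\|^2\le V:=H\rho^2(1+6Q(m)).\tag{B.4}
$$

*Step 4: conclusion.* By the definition of $v$,

$$
\hat R_F^k=\frac1HP^{-1}(v_F^{k+H}-v_F^k)-\frac1H\sum_{h=0}^{H-1}(\hat R_F^{k+h}-\hat R_F^k).
$$

On $F'$ we have $p_b\ge m'/M$. Therefore (B.4) and the triangle inequality give

$$
\Big(\sum_{k<M}\mathbb E\|\hat R_{F'}^k\|^2\Big)^{1/2}\le\Big(\frac{M^2V}{H^2m'}\Big)^{1/2}+V^{1/2}\le2V^{1/2}.
$$

Combining this with (B.1) shows that $g(m')\le g(m)/\sqrt2+(8V/(M\rho^2))^{1/2}$. Finally, $8V/(M\rho^2)\le96(1+Q(m))/\sqrt{m'}$. ∎

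### B. Proof of part (b)

Let $\mu_0=1$ and $\mu_{j+1}=16^{j+1}\mu_j^2$, so that $\log_{16}\mu_j=2^{j+1}-j-2$. Since $1+Q(\mu_j)\le5\mu_j$, Lemma 1 gives

$$
g(\mu_{j+1})\le g(\mu_j)/\sqrt2+10\sqrt5\cdot2^{-(j+1)}.
$$

Hence $2^{j/2}g(\mu_j)$ is bounded by an absolute constant. If $\mu_j\le m<\mu_{j+1}$, then $\log(2m)=O(2^j)$. Thus $g(m)^2=O(1/\log(2m))$ for all $m\ge1$. By (A.3), ${\sf Viol}(M)\le\rho^2g(\alpha M)^2$. ∎

### C. Proof of part (a)

Here $\lesssim$ hides factors depending only on $J$. We may assume that $M\beta_e$ takes exactly $J$ values $m_1<\dots<m_J\le\alpha M$. Put $\bar m_j=\max(m_j,1)$. We claim that

$$
g(m_j)^2\lesssim\bar m_j^{-2^{1-j}}.\tag{B.5}
$$

For $j=1$, (A.4) and (A.5) give $g(m_1)^2\le\min(2/m_1,8)$. Suppose that (B.5) holds up to $j$. If $m_{j+1}\le4\bar m_j^2$, the claim for $j+1$ follows from monotonicity of $g$. Otherwise, note that

$$
Q(m_{j+1})\le\sum_{i\le j}m_ig(m_i)^2\lesssim\bar m_j^{1-2^{1-j}} .
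$$

Apply Lemma 1 with $m=m'=m_{j+1}$, and absorb its first term into the left side. We get

$$
g(m_{j+1})^2\lesssim m_{j+1}^{-1/2}\,\bar m_j^{1-2^{1-j}}\le m_{j+1}^{-2^{-j}} .
$$

This proves (B.5). Using (B.5) with horizon $2M$ and summing over the classes of links,

$$
U:=\sum_{k<2M}\mathbb E\|R_s^k\|_P^2\lesssim\rho^2(\alpha M)^{1-2^{1-J}}.\tag{B.6}
$$

It remains to control the terminal term in (A.7). Taking $\Delta=-w_s$ in (A.6) and using $\Phi\ge0$ gives $\mathcal L(w)\ge\langle R_s,w_s\rangle$. Write $w_s^k=(w_s^k-w_s^0)+w_s^0$. Then

$$
-2\mathcal L(w^k)\le M\|R_s^k\|_P^2+\tfrac1M\|w^k-w^0\|_{P^{-1}}^2+\|R^k\|^2+\rho^2 .
$$

By (A.5), the expectation of the right side, averaged over $M\le k<2M$, is at most $U+13\rho^2$. Averaging (A.7) over $M\le M'<2M$ therefore gives $\alpha D_z\le14\rho^2+3U$. Conclude with (B.6) and (A.3). ∎

## Appendix C: Proof of Theorem 3

Let $n_0$ be a sufficiently large absolute constant. The constants in $O(\cdot)$ below are absolute and do not depend on $n_0$.

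### A. The network

Put $n_j=\lceil n_0^{(3/2)^j}\rceil$, and choose $K_0$ so that $M\ge n_J^{10}$. Define

$$
m_J=M,\qquad m_j=n_j^4\sqrt{m_{j+1}},\qquad p_j=m_j/M,\qquad M_j=\lceil M/n_j^2\rceil .
$$

Since $n_{j+1}\ge n_j^{6/5}$, backward induction gives $m_j\ge n_j^{10}$. Hence

$$
p_J=1,\qquad p_{j+1}/p_j=m_j/n_j^8\ge n_j^2,\qquad\sum_{j<J}M_j\le M.\tag{C.1}
$$

Also, $\sum_j2^{-j}\log n_j<\infty$, so there is a constant $K_1$ depending only on $n_0$ with

$$
m_1=M^{2^{1-J}}\prod_{j<J}n_j^{2^{3-j}}\le K_1M^{2^{1-J}}.\tag{C.2}
$$

The graph is a star with hub $0$. For each $j\le J$, it has $n_j$ links of *class $j$*, each active with probability $p_j$. We index a leaf by its link $e$, and orient $s_e$ from the hub to the leaf. Take $c=1/4$ and $\tau_i=1$, so that the state norm is Euclidean.

### B. A family of oscillators

Fix $j<J$ and write

$$
p=p_j,\qquad q=p_{j+1},\qquad\delta=n_j^{-2},\qquad\vartheta=\delta p/q .
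$$

Then $M_jq\vartheta^2\ge1/\delta$. For a sequence, $\Delta$ denotes the backward difference, and $\|\cdot\|_{\ell^2}$ is taken over $1\le k\le M_j$. We spread one coordinate over many frequencies, as in the oscillator model of a heat bath [11].

For $\theta\in[\vartheta,2\vartheta]$, set

$$
\lambda=\frac{1+qe^{\mathrm i\theta}}{1+q},\qquad\gamma=|\lambda|^{-2}-1 .
$$

Both $\gamma$ and $1-|\lambda|^2$ are of exact order $q\theta^2$. Moreover, $\gamma\le1$ and $|\lambda-1|\le2\delta p$. Consider the recursion

$$
\Delta a_k=-\gamma(\sigma_{k-1}+a_k),\qquad\Delta\sigma_k=qa_k,\qquad a_0=0,\quad\sigma_0=\sqrt q.\tag{C.3}
$$

Its characteristic polynomial $(1+\gamma)X^2-(2+\gamma(1-q))X+1$ has roots $\lambda$ and $\bar\lambda$. Thus

$$
a_k(\theta)=-\frac{2\sqrt q\,\tan(\theta/2)}{1+q}\operatorname{Im}\lambda^k.\tag{C.4}
$$

Let $Y=\sum_{k\ge1}a_k^2$ and $Z=\gamma^{-1}\sum_{k\ge1}(\Delta a_k)^2$. Multiply the first equation of (C.3) by $2a_k/\gamma$, and separately by $\Delta a_k/\gamma$. Summation by parts gives

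$$
Z+(2-q)Y=1,\qquad(1+\gamma/2)Z=qY .
$$

Hence $\frac12\le Y\le1$ and $\gamma Z=O(\delta^2p^2)$. If $q=1$, then $Z\ge2/5$. By (C.4), the terms with $k>M_j$ contribute $O(|\lambda|^{2M_j})=O(\delta)$ to $Y$ and to $Z$.

For every $h\in L^2[\vartheta,2\vartheta]$ we have

$$
\sum_{k\ge0}\Big|\int h(\theta)\lambda^k\,d\theta\Big|^2\le\frac{4\pi}{q}\int|h|^2\,d\theta.\tag{C.5}
$$

To see this, write $\lambda^k=\mathbb Ee^{\mathrm i\theta S_k}$ with $S_k\sim\mathrm{Bin}(k,q/(1+q))$. Then apply Jensen's inequality, the identity $\sum_k\Pr(S_k=l)=(1+q)/q$, and Bessel's inequality.

Let $\bar a_k$ be the mean of $a_k(\theta)$ over $[\vartheta,2\vartheta]$. By (C.4), $\bar a_k=\operatorname{Im}\int h\lambda^k\,d\theta$ with $\int|h|^2=O(q\vartheta)$. Applying (C.5) to $h$ and to $(\lambda-1)h$ gives

$$
\tfrac qp\|\bar a\|_{\ell^2}^2=O(\delta),\qquad\tfrac qp\|\Delta\bar a\|_{\ell^2}^2=O(\delta^3p^2).\tag{C.6}
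$$

Only finitely many $k$ are involved. Thus (C.6) remains true when $\bar a_k$ is the mean over a sufficiently fine uniform grid $\theta_1,\dots,\theta_\nu$, with $\nu\ge2$.

Let $\Gamma$ be a symmetric $\nu\times\nu$ matrix with eigenvalues $\gamma(\theta_l)$ and orthonormal eigenvectors $u_l$ whose first entries all equal $\nu^{-1/2}$. Put

$$
\Lambda=\operatorname{diag}(\sqrt{q/p},1,\dots,1),\qquad G_j=\Lambda^{-1}\Gamma^{-1}\Lambda^{-1},
$$

$$
a^k=\nu^{-1/2}\Lambda\sum_la_k(\theta_l)u_l,\qquad\sigma^k=\nu^{-1/2}\Lambda^{-1}\sum_l\sigma_k(\theta_l)u_l .
$$

Split $a^k=a_-^k+a_+^k$ into its first coordinate and the rest. The first coordinate equals $\sqrt{q/p}\,\bar a_k$. We have $a^0=0$ and $\sigma^0=(\sqrt p,0,\dots,0)$, and (C.3) becomes

$$
\Delta\sigma^k=pa_-^k+qa_+^k,\qquad G_j\Delta a^k+\sigma^{k-1}+a^k=(1-p/q)\,a_-^k.\tag{C.7}
$$

The preceding estimates give

$$
\|a_-\|_{\ell^2}^2=O(\delta),\qquad\|\Delta a\|_{\ell^2}=O(\delta p),\qquad\tfrac12-O(\delta)\le\|a_+\|_{\ell^2}^2\le1.\tag{C.8}
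$$

If $q=1$, they also give

$$
\sum_{k\le M_j}\|\Delta a^k\|_{G_j}^2\ge\tfrac25-O(\delta).\tag{C.9}
$$

### C. The linear program

Assign to each class-$j$ link a copy of a Euclidean space $U_j$, starting with $U_1=\mathbb R$. Split $U_j^{n_j}$ orthogonally into the tuples $V_j^-$ that sum to zero and the constant tuples $V_j^+$. Choose $\dim U_{j+1}=(\nu-1)\dim V_j^-$, where $\nu$ is the grid size for index $j$. We can then identify $V_j^-\oplus V_{j+1}^+$ isometrically with $\mathbb R^\nu\otimes V_j^-$, with $V_j^-$ as the first coordinate.

The coupling constraint lives in $\bigoplus_jU_j^{n_j}$. Define two positive definite matrices on this space.

- $G$ acts as $G_j\otimes I$ on $V_j^-\oplus V_{j+1}^+$ for each $j<J$, and as the identity on $V_1^+\oplus V_J^-$.
- $B$ acts as $\sqrt{1/2}$ on $V_j^-$, and as $\sqrt{(n_j+1)/2}$ on $V_j^+$.

On class $j$, $B^2=\frac12(I+\mathbf 1\mathbf 1^T)\otimes I$. Hence the block column $B_e$ of each link satisfies $B_e^TB_e=I$, and $\Pi_e=B_eB_e^T$ is an orthogonal projection. With $E_0=\frac12BG^{1/2}$, the problem is

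$$
\min\ \mathbf 1^Tx_0\quad\text{s.t.}\quad E_0x_0+\sum_eB_ex_e=0,\qquad-x_0\preceq d_0 .
$$

The leaves have zero cost and no local constraints. Zero rows and columns can be added if equal dimensions are wanted.

Choose one class-1 link $e_1$ and a nonzero $s_{e_1}^\star\in\operatorname{range}B_{e_1}$. Put $s_e^\star=0$ on the other links, and let $d_0=-\frac12E_0^{-1}s_{e_1}^\star$. Then $w^\star=(z_0,t,s)=(\mathbf 1,0,s^\star)$ is a fixed point. Start the algorithm from $(\mathbf 1,0,0)$, and measure all states relative to $w^\star$.

In these coordinates, the hub's multiplier is $z=E_0^Ty$. Update (1) reads

$$
E_0E_0^T\Delta y^k+\tfrac12\sum_e(y^k-t_e^{k-1}+s_e^{k-1})=0,\qquad y_e^k=(I-\Pi_e)(t_e^{k-1}+s_e^{k-1}),\tag{C.10}
$$

as long as $\mathbf 1+z$ has positive entries. There are finitely many failure patterns up to time $M$. Scaling $s^\star$ down ensures positivity for all of them. Then (3) gives $C_0x_0^k-d_0=\Delta z^k$.

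We may therefore work with the linear residual map $R$ defined by (C.10) and (2). By (A.1), it satisfies (A.2). The mean iteration $A=I+PR$ consequently obeys

$$
\sum_{k\ge0}\|RA^kx\|_{2I-P}^2\le\|x\|_{P^{-1}}^2.\tag{C.11}
$$

### D. Transfer from one class to the next

The *pure part* of a link block $(t_e,s_e)$ is $(0,\Pi_es_e)$. Call a state *pure* if it is supported on one link and equals its pure part. The initial error is pure.

**Lemma 2.** *Let $x$ be a pure state on a link of class $j<J$, with $\|x\|_{P^{-1}}=1$. In the sequence $(RA^{k-1}x)_{1\le k\le M_j}$, the pure parts on class $j+1$ have total $\ell^2$ norm at least $2^{-1/2}-O(n_j^{-1/12})$. If $j=J-1$, the $z$ part has $\ell^2$ norm at least $\sqrt{2/5}-O(n_j^{-1/12})$.*

*Proof.* The component in $V_j^+$ of the tuple $(B_e^Ts_e)_e$ has relative norm $n_j^{-1/2}$. By (C.11), we may discard it and renormalize, at a cost of $O(n_j^{-1/2})$. So assume instead that $x$ has $z=0$, $t=0$ and $s_e=B_e(\sigma^0\otimes u)_e$ for a unit vector $u\in V_j^-$. Below we write $a^k$ and $\sigma^k$ for $a^k\otimes u$ and $\sigma^k\otimes u$.

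*An approximate trajectory.* Start from $\hat w^0=x$, and prescribe the hub variables

$$
\hat y^k=2B^{-1}a^k,\qquad\hat z^k=E_0^T\hat y^k .
$$

Compute the leaf variables from (C.10) and the full link updates from (2). Call the resulting residual $\hat R^k$, and set $\hat w^k=\hat w^{k-1}+P\hat R^k$. Then

$$
B_e^T\hat R_{s,e}^k=a_e^k,\qquad B_e^T\hat s_e^k=\sigma_e^k,\qquad\|\hat R_z^k\|^2=\|\Delta a^k\|_G^2 .
$$

By (C.8) and (C.9), the sequence $\hat R$ has the properties claimed in the lemma. It remains to compare it with the true residuals.

*Its defect.* For each link,

$$
\hat y^k-\hat t_e^{k-1}+\hat s_e^{k-1}=B_e(\sigma_e^{k-1}+a_e^k)+(2I-\Pi_e)\hat R_{t,e}^k .
$$

By (C.7), the left side of the hub equation in (C.10) therefore equals $\frac12B\xi^k$, where

$$
\xi^k=(1-p/q)\,a_-^k+B^{-1}\sum_e(2I-\Pi_e)\hat R_{t,e}^k .
$$

Put $\eta^k=\Pi_e\hat R_{t,e}^k$ and $\zeta^k=(I-\Pi_e)(\hat R_{t,e}^k+\mathrm i\hat R_{s,e}^k)$. With $\eta^0=\zeta^0=0$, the link updates give

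$$
\eta^k=(1-\beta_e)\eta^{k-1}+\tfrac12\Pi_e\Delta\hat y^k,\qquad
\zeta^k=\big(1-\tfrac{1+\mathrm i}{2}\beta_e\big)\zeta^{k-1}+\tfrac{1+\mathrm i}{2}(I-\Pi_e)\Delta\hat y^k .
$$

Both recursion coefficients have modulus at most $1-\beta_e/4$ and lie within $\beta_e$ of $1$. Young's convolution inequality, applied with input $\hat y$ or $\Delta\hat y$, yields

$$
\|\hat R_{t,e}\|_{\ell^2}\le5\min\big\{\|\hat y\|_{\ell^2},\ \|\Delta\hat y\|_{\ell^2}/\beta_e\big\}.
$$

By (C.8) and the definition of $B$,

$$
\|\hat y\|_{\ell^2}=O(\sqrt\delta+n_{j+1}^{-1/2})=O(n_j^{-3/4}),\qquad\|\Delta\hat y\|_{\ell^2}=O(\delta p_j).
$$

Use the first bound for the $O(n_j^{2/3})$ links of class below $j$. Use the second for the remaining links, noting that $\sum_{i\ge j}n_ip_j/p_i\le2n_j$ by (C.1). We obtain

$$
\|\xi\|_{\ell^2}=O\big(n_j^{-1}+n_j^{2/3-3/4}+\delta n_j\big)=O(n_j^{-1/12}).
$$

*Comparison.* Let $\bar w^k=\hat w^k-A^kx$ and $\bar R^k=\hat R^k-RA^{k-1}x$. Let $\bar y^k$ be the corresponding difference of hub variables. Apply (A.1) to these differences. The leaf terms vanish, and $\frac12(B\bar y^k)_e=B_e^T\bar R_{s,e}^k$. Hence

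$$
\langle\bar R^k,\bar w^{k-1}+\bar R^k\rangle=\langle\xi^k,\tfrac12B\bar y^k\rangle\le\|\xi^k\|\,\|\bar R^k\| .
$$

The increment of $\|\bar w^k\|_{P^{-1}}^2$ is therefore at most $-\|\bar R^k\|^2+2\|\xi^k\|\|\bar R^k\|$. Since $\bar w^0=0$, summing gives $\|\bar R\|_{\ell^2}\le2\|\xi\|_{\ell^2}$. ∎

### E. Chaining the classes

For $j\le J-2$, let $\mathcal A_j$ map a state $x$ supported on a class-$j$ link to the family of states

$$
\sqrt{p_{j+1}(2-p_{j+1})}\,(RA^kx)_e,\qquad0\le k<M_j,\quad e\text{ of class }j+1 .
$$

Let $\mathcal Z$ map $x$ to $((RA^kx)_z)_{0\le k<M_{J-1}}$. Extend these maps to families member by member, keeping all outputs separate. The squared norm of a family is the sum of its members' squared $P^{-1}$-norms. By (C.11), all these maps are linear contractions.

Let $X_1$ be the initial error, normalized to norm one, and let $X_{j+1}$ be the pure part of $\mathcal A_jX_j$. For $j\le J-2$ we have $p_{j+1}\le n_{j+1}^{-2}$, so Lemma 2 gives

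$$
\|X_{j+1}\|\ge(1-\varepsilon_j)\|X_j\|,\qquad\varepsilon_j=O(n_j^{-1/12}).
$$

Taking the pure part is an orthogonal projection, and $\mathcal A_j$ is a contraction. Hence $\|\mathcal A_jX_j-X_{j+1}\|\le\sqrt{2\varepsilon_j}$. Lemma 2 also gives $\|\mathcal ZX_{J-1}\|\ge\frac12\|X_{J-1}\|$. For large $n_0$, it follows that

$$
\|\mathcal Z\mathcal A_{J-2}\cdots\mathcal A_1X_1\|\ge\tfrac12\prod_j(1-\varepsilon_j)-\sum_j\sqrt{2\varepsilon_j}\ge\tfrac14.\tag{C.12}
$$

Let $\chi_e^k$ indicate that link $e$ is active at iteration $k$. The random iteration is

$$
w^k=Aw^{k-1}+\sum_e(\chi_e^k-\beta_e)(Rw^{k-1})_e .
$$

Expand $\Delta z^k=(Rw^{k-1})_z$ as a polynomial in the independent centered variables $\chi_e^l-\beta_e$. Each variable occurs at most once in a monomial, so distinct monomials are orthogonal.

Keep only the monomials with one factor from each of the classes $2,\dots,J-1$, in chronological order, and with the waiting times allowed in (C.12). For $J=2$ this is just the constant term. All these terms occur by time $\sum_jM_j\le M$. A class-$j$ factor has variance $p_j(1-p_j)$, so

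$$
\sum_{k=1}^M\mathbb E\|\Delta z^k\|^2\ge\frac{\|w^0\|_{P^{-1}}^2}{16}\prod_{j=2}^{J-1}\frac{1-p_j}{2-p_j}\ge2^{-J-3}\,\frac{\|w^0\|^2}{p_1}.
$$

Replacing $s^\star$ by $-s^\star$ changes the sign of every $\Delta z^k=C_0x_0^k-d_0$. For one of the two signs, the positive parts carry at least half of this sum. Since $\|w^0\|\ge\rho>0$, we conclude that

$$
{\sf Viol}(M)\ge2^{-J-4}\rho^2/m_1 .
$$

Inequality (C.2) completes the proof. ∎
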